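\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{times}

\theoremstyle{definition}
\newtheorem{df}{Definition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{col}[theorem]{Corollary}
\numberwithin{equation}{section}
\numberwithin{figure}{section}

\newcommand{\dist}{\operatorname{dist}}
\newcommand{\reach}{\operatorname{reach}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\SFB}{\mathrm{SFB}}

\begin{document}

\title{On the Stack Needed for Backtracking in Real-time Search:\\
Linear Travel with Logarithmically Many Saved States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a directed state space an action cannot always be undone, and an agent backtracks by returning to a state that it has saved on a stack. If only the start state is saved, reaching a goal among $n$ states can take on the order of $n^2$ moves. If the whole current path is saved, $O(n)$ moves suffice. We show that the stack height at which worst-case travel becomes linear is $\Theta(\log n)$. We give a deterministic algorithm that, in any unknown finite directed graph with a reachable goal, needs at most $15n$ forward moves and $\lfloor\log_2 n\rfloor+2$ saved states. It also keeps a table of the states it has seen, and it spends constant time per step when out-degrees are bounded. No agent, even a randomized one, has linear travel with $o(\log n)$ saved states, and a deterministic depth-first agent needs $n^{\Omega(1)}$ of them. For each fixed number $c$ of saved states, the optimal worst-case travel is $\Theta(n^{1+1/c})$. Given integer costs, a $\theta$-admissible integer heuristic with $\theta\ge1$, and a quota $T$, a variant of the algorithm finds a solution of cost at most $\theta C^*+T$, where $C^*$ is the optimal cost, with a stack logarithmic in that bound.

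\smallskip\noindent{\bf Keywords:} real-time heuristic search, agent-centered search, backtracking, checkpointing.
\end{abstract}

\section{Introduction}

An agent-centered search algorithm learns about a state space by moving through it. It is \emph{real-time} if the computation between consecutive steps does not grow with the size of the space. The standard example is LRTA*~\cite{Korf90}, which never backtracks. In directed spaces with $n$ states it can take on the order of $n^2$ moves to reach a goal~\cite{KS93}, because one wrong action can cost the agent all of its progress.

As a motivating application, consider an agent that searches by running a game or a deterministic simulator. The simulator does not run backward. To get back to an earlier state, the agent must load a snapshot and replay actions from there. A snapshot can be very large, whereas a note that a state has been seen takes a few words. Such an agent can remember many states but can return directly to only a few.

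Backtracking entered real-time search with SLA*~\cite{SZ93}, and later algorithms regulate it with a learning quota $T$~\cite{SLZ01,BL06}. Bulitko and Bulitko~\cite{BB09} asked what can be said about it independently of any one algorithm or testbed. In their framework the graph is directed and the agent has a stack of states, which need not be adjacent. A backward move returns the agent to the preceding entry. They state bounds on the cost of the final solution. The height of the stack is unrestricted, and the number of moves is not analyzed. This leaves open a basic question: \emph{how large a stack does an agent need in order to get the full benefit of backtracking?}

The contribution of this paper is an answer for worst-case travel. Logarithmic height is sufficient for a linear number of moves (Corollary~\ref{cor:graph}), and it is necessary (Corollary~\ref{cor:n}). To our knowledge, the best earlier bounds come from running depth-first search on top of a checkpointing scheme~\cite{BP06,MP03}. They give $O(n\log n)$ moves with $O(\log n)$ saved states, or $O(n)$ moves with $n^{\epsilon}$ saved states for a fixed $\epsilon>0$. A polynomial stack is unavoidable for linear travel in depth-first order (Theorem~\ref{th:dfs}). We obtain an exponentially smaller one by changing the order of the search.

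Section~\ref{sec:informal} explains the idea and Section~\ref{sec:defs} defines the model. Section~\ref{sec:alg} presents the algorithm. We then prove the linear bound (Section~\ref{sec:linear}), the lower bounds (Section~\ref{sec:lower}) and a guarantee on solution cost (Section~\ref{sec:cost}). Earlier work is reviewed in Section~\ref{sec:related}, which is followed by open questions and conclusions. Appendix~\ref{sec:memory} shows that, on trees of bounded degree, the agent's other memory can be made quadratic in the depth.

\section{Backtracking with Few Saved States}\label{sec:informal}

Consider a \emph{comb}: a long directed path, called the spine, with a short dead-end tooth at each of its states. An agent that knows the comb visits each tooth before continuing along the spine. More generally, an agent that knows a tree can leave the largest subtree of every node for last. It then needs only logarithmically many saved states and never replays a move.

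An agent that does not know the comb may follow the spine to its end and pass all the teeth. If it backtracks in depth-first order, it must now visit the teeth from last to first. In other words, it must reverse a directed path, which is expensive with few saved states. It would be cheaper to go back a long way and visit the teeth from first to last. However, any tooth may turn out to be another comb, possibly a longer one, and this can recur at every scale.

Our algorithm has two rules. First, it spaces the saved states geometrically behind the agent. Second, when the agent walks down from a saved state, it always takes the unfinished branch in which it has so far been \emph{least deep}. Thus, when the agent replays a stretch of path that is known to lead far, it clears the short side branches on the way. We show that a further replay of that stretch requires a long side branch, whose states can pay for it.

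\section{Definitions and Notation}\label{sec:defs}

\begin{df}
A \emph{search problem} consists of a directed graph $G=(S,E,w)$ with finite out-degrees and positive integer weights, a start state $s_0$, a set $S_g\not\ni s_0$ of goal states without outgoing edges, and a heuristic $h:S\to\{0,1,2,\dots\}$ that vanishes on $S_g$. We write $h^*(s)=\dist(s,S_g)$ and assume that $C^*=h^*(s_0)$ is finite. The heuristic is \emph{$\theta$-admissible} if $h\le\theta h^*$. It is \emph{consistent} if $h(s)\le w(s,s')+h(s')$ on every edge. For a finite problem, $n=|S|$, and the \emph{depth} is the largest number of edges on a simple path from $s_0$.
\end{df}

\begin{df}
An \emph{agent} starts in $s_0$ with the stack $\sigma=[s_0]$. In its current state it sees the outgoing edges, their weights, and the names, heuristic values and goal status of the successors. It can do the following:
\begin{enumerate}
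\item make a \emph{forward move} along an outgoing edge;
\item \emph{save} the current state by pushing it on $\sigma$;
\item delete any entry of $\sigma$ other than the first;
\item make a \emph{backward move} to an entry of $\sigma$, which deletes all later entries.
\end{enumerate}
The agent has \emph{stack height} $c$ if $|\sigma|\le c$ at all times. Its \emph{travel} is the number of forward moves that it makes until it is in a goal.
\end{df}

The agent also has ordinary memory, in which it may record names, actions and numbers. Such a record does not enable it to return to a state. We assume constant-time table access and word operations.

Our lower bounds treat backward moves as free. In our algorithms a backward move undoes a final portion of the current path, and each edge undone was added by a separate forward move. A \emph{step} is a forward move or the undoing of one edge. The number of steps is therefore at most twice the travel.

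\section{Shallowest-First Backtracking}\label{sec:alg}

\subsection{Search Trees}

The algorithm operates on a rooted \emph{search tree} that grows during the run. The children of a node are created when the node is first visited and do not change afterwards. They are finite in number and may depend on the history of the run in any way.

\begin{df}
The depth of a node $v$ is denoted by $d(v)$; the root has depth $0$. The subtree of $v$ includes $v$. A node is \emph{live} if its subtree contains a node that has been created but not visited, and \emph{dead} otherwise. We define $\reach(v)$ as the greatest depth of a visited node in the subtree of $v$, or $-1$ if $v$ is unvisited. The \emph{current path} leads from the root to the agent.
\end{df}

Dead nodes stay dead, and $\reach(v)$ never decreases.

\begin{df}
Fix an integer $b\ge2$. For $t\ge1$, let $\spn(t)$ be the largest of the numbers $1,b,b^2,\dots$ that divides $t$. The \emph{expiry depth} of a non-root node $v$ is
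\[
e(v)=d(v)+2\spn(d(v)).
\]
\end{df}

\subsection{The Algorithm}

\begin{figure}[ht]
\hrule\smallskip
\textbf{Shallowest-first backtracking $\SFB_b$}

\smallskip
\begin{tabular}{rl}
1 & $v\leftarrow$ root; create the children of $v$; $\sigma\leftarrow[v]$\\
2 & {\bf while} $v$ is not a goal and the root is live {\bf do}\\
3 & \quad {\bf if} $v$ is live\\
4 & \qquad move forward to a live child with the least reach, and call it $v$\\
5 & \qquad if this is the first visit to $v$, create its children\\
6 & \qquad delete from $\sigma$ every non-root entry $u$ with $e(u)=d(v)$; push $v$\\
7 & \quad {\bf else}\\
8 & \qquad move backward to the deepest live entry of $\sigma$, and call it $v$\\
9 & \quad {\bf end if}\\
10 & {\bf end while}
\end{tabular}
\smallskip\hrule
\caption{The algorithm. Ties in line 4 may be broken in any way, for instance by the heuristic.}\label{fig:alg}
\end{figure}

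The algorithm is shown in Figure~\ref{fig:alg}. It needs no bound on the size or depth of the tree. We say that the agent \emph{enters} a node when it arrives there by a forward move. The following fact is immediate from lines 6 and 8 and holds between iterations of the loop.
\begin{description}
\item[(S)] All entries of $\sigma$ lie on the current path. If $u$ is a non-root node of that path, then the agent has stayed in the subtree of $u$ since it last entered $u$. The node $u$ is on $\sigma$ if and only if the agent has not reached depth $e(u)$ during that time.
\end{description}

\subsection{Example}

\begin{example}{\bf (A comb).}
Let $b=2$. The spine is $x_0,\dots,x_7$, each $x_i$ with $i\le6$ has a tooth $y_i$, and there is no goal. Suppose that ties favor the spine. The table shows each descent, the stack at its end, and the target of the next backward move.
\begin{center}
\begin{tabular}{l|l|c}
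\hline
forward moves & stack & return to\\
\hline
$x_1,\dots,x_7$ & $[x_0,x_4,x_6,x_7]$ & $x_6$\\
$y_6$ & $[x_0,x_4,x_6,y_6]$ & $x_4$\\
$y_4$ & $[x_0,x_4,y_4]$ & $x_4$\\
$x_5,y_5$ & $[x_0,x_4,x_5,y_5]$ & $x_0$\\
$y_0$ & $[x_0,y_0]$ & $x_0$\\
$x_1,y_1$ & $[x_0,x_1,y_1]$ & $x_1$\\
$x_2,y_2$ & $[x_0,x_2,y_2]$ & $x_2$\\
$x_3,y_3$ & $[x_0,x_2,x_3,y_3]$ & (stop)\\
\hline
\end{tabular}
\end{center}
The gaps of the first stack are handled from last to first, but the teeth within a gap are handled from first to last. No node is entered more than twice.
\end{example}

\section{Theoretical Analysis}

We begin with the stack and the computation per step.

\begin{theorem}{\bf (Stack height).}\label{th:height}
On a tree of depth at most $D\ge1$, $\SFB_b$ has stack height $2\lfloor\log_bD\rfloor+3$, and $\SFB_2$ has stack height $\lfloor\log_2D\rfloor+2$. If each node has at most $\Delta$ children, which can be created in $O(\Delta)$ time, then $\SFB_2$ takes $O(\Delta)$ time per step in the worst case.
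\end{theorem}

\begin{proof}
Let $v$ be the current node. By (S), an entry whose depth has span $\lambda$ has its depth in the interval $(d(v)-2\lambda,\,d(v)]$. This interval contains two multiples of $\lambda$. For $b=2$ only the odd multiple can have span $\lambda$. There are $\lfloor\log_bD\rfloor+1$ possible spans, and the root adds one entry.

For $b=2$, keep the non-root entries in an array indexed by the number of trailing binary zeros of the depth. Line 6 is then one assignment. Store the reach and the liveness of each node in its record, and keep these values exact for all nodes off the current path. This suffices for lines 3 and 4. For line 8, go up through the records of the current path, one edge per step. At each node recompute both values from its children, and remove the node from the array if it is there and is dead. Stop at the first live saved node. If there is none, the root is dead and the run ends.
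\end{proof}

\subsection{Linear Travel}\label{sec:linear}

\begin{theorem}{\bf (Linear upper bound).}\label{th:main}
At any moment of a run of $\SFB_b$ on any search tree, the number of forward moves made is at most $7b+1$ times the number of distinct nodes visited.
\end{theorem}

The proof uses two lemmas. For a node $u$ above the agent on the current path, let $u^+$ be its child on that path. The first lemma describes a gap in the stack. It says that the agent has been some distance beyond the gap, but has not been very far beyond it lately.

\begin{lemma}{\bf (Gaps).}\label{lem:gap}
Let $p,q$ be consecutive entries of $\sigma$ with $d(q)\ge d(p)+2$. There is a power $\lambda\ge1$ of $b$ such that, with $\Lambda=b\lambda$:
\begin{enumerate}
\item[(i)] $\Lambda$ divides $d(p)$, $\lambda$ divides $d(q)$, and $d(q)\le d(p)+\Lambda$;
\item[(ii)] $\reach(q)\ge d(q)+\lambda$;
\item[(iii)] since it last entered $p^+$, the agent has not been at a descendant of $q$ of depth $d(p)+3\Lambda$ or more.
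\end{enumerate}
\end{lemma}

\begin{proof}
Let $\lambda$ be the largest span of the depth of a node strictly between $p$ and $q$. Let $y$ be the deepest node between them that attains it. Let $a$ be the multiple of $\Lambda$ with $a<d(y)<a+\Lambda$, and put $z=d(y)+\lambda$. Then $z\le a+\Lambda$.

Since $y$ is not on $\sigma$, (S) gives a time $\tau$, after the last entry to $y$, at which the agent reached depth $e(y)=z+\lambda$. Consider an integer $t$ with $a<t<z$. Its span is at most $\lambda$ and so divides both $t$ and $z$. Hence $t+\spn(t)\le z$ and $t+2\spn(t)\le z+\lambda$. It follows that at time $\tau$ no entry of $\sigma$ had depth in $(a,z)$.

Every backward move since $\tau$ has ended at an entry in the subtree of $y$. By induction on these moves, the agent has stayed at depth at least $z$, and no entry with depth in $(a,z)$ has appeared. Therefore $d(p)\le a$ and $d(q)\ge z$. By the choice of $y$, the path nodes at depths $a$ and $z$ cannot lie strictly between $p$ and $q$. So $d(p)=a$ and $d(q)=z$, which proves (i). The path node at depth $z$ has not changed since $\tau$. Thus the agent was in the subtree of $q$ at time $\tau$, which proves (ii).

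Suppose that (iii) fails at some time $\tau'$. Since $p$ is still on $\sigma$, either $p$ is the root or $e(p)>a+3\Lambda$. In both cases $b\Lambda$ divides $a$. Every integer in $(a,a+\Lambda]$ then has span at most $\Lambda$. So all the nodes from $p^+$ to $q$ have expiry depth at most $a+3\Lambda$, and none of them was on $\sigma$ at time $\tau'$. Every backward move since $\tau'$ has ended at an entry in the subtree of $p^+$, and hence, by induction, at a proper descendant of $q$. So $q$ has not been entered since $\tau'$. This contradicts $q\in\sigma$.
\end{proof}

Now consider the moment just before a backward move. Let $p$ be its target and let $q$ be the next entry of $\sigma$. The entry $q$ exists because the current node is saved and dead, and $q$ is dead by the choice of $p$. Call the move \emph{wasteful} if it removes a live node from the current path. Any such node lies strictly between $p$ and $q$. Lemma~\ref{lem:gap} therefore assigns numbers $\lambda$ and $\Lambda$ to each wasteful move, and the move removes fewer than $\Lambda$ live nodes. Call a wasteful move \emph{shallow} if $\reach(q)<d(p)+3\Lambda$, and \emph{deep} otherwise.

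The next lemma is the only place where we use the preference for least reach.

\begin{lemma}{\bf (Deep moves require branching).}\label{lem:branch}
At a deep wasteful move, $p$ has a descendant $q'\ne q$ with $d(q')=d(q)$ and $\reach(q')\ge d(p)+3\Lambda$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:gap}(iii), the inequality $\reach(q)\ge d(p)+3\Lambda$ already held when the agent last entered $p^+$. Let $x$ be the deepest live node of the current path. It lies strictly between $p$ and $q$. Since $x$ is visited and $x^+$ is dead, $x$ has another child $u$ that is live.

Consider the last entry to $x^+$, which came after the last entry to $p^+$. The node $u$ was live then too, and line 4 chose $x^+$. So at that time
\[
\reach(u)\ \ge\ \reach(x^+)\ \ge\ \reach(q)\ \ge\ d(p)+3\Lambda .
\]
Take a deepest visited descendant of $u$, and let $q'$ be its ancestor at depth $d(q)$. Since $d(u)\le d(q)$, the node $q'$ lies in the subtree of $u$ and differs from $q$.
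\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Stop the run at any moment, and let $\nu$ be the number of visited nodes. Of the forward moves, $\nu-1$ are first visits. Before a node is entered again, it must have been removed from the current path while live. So the number of remaining forward moves is at most the sum of $\Lambda$ over all wasteful moves. We show that this sum is at most $7b\nu$.

Different backward moves have different nodes $q$, because a dead node is never entered again. Also, $\reach(q)$ does not change after the move. From now on all reaches are taken at the stopping moment.

In the tree of visited nodes, link each non-leaf to one child of greatest reach. The links partition the $\nu$ nodes into downward paths, which we call \emph{chains}. The chain through a node $u$ ends at depth $\reach(u)$. Write $|Q|$ for the number of nodes of a chain $Q$. It suffices to charge the wasteful moves to chains so that each $Q$ receives at most $7b|Q|$.

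\emph{Shallow moves.} Charge $\Lambda$ to the chain $Q$ that contains $q$. Fix $Q$ and $\lambda$. The depth of $q$ is a multiple of $\lambda$, and its distance from the lower end of $Q$ lies in $[\lambda,3\Lambda)$. Thus $\lambda<|Q|$, and the number of possible nodes $q$ is at most $\min\{|Q|/\lambda,\,3b\}$. The charge for this $\lambda$ is at most
\[
\min\{\,b|Q|,\ 3b^2\lambda\,\}.
\]
Use the first bound for the two largest powers of $b$ below $|Q|$. Use the second for the others, which are less than $|Q|/b^2$. The total charge to $Q$ is at most
\[
2b|Q|+3|Q|\,\frac{b}{b-1}\ \le\ 5b|Q|.
\]

\emph{Deep moves.} Group these moves by the triple $(\lambda,p,d(q))$. For one group, let $k$ be the number of descendants of $p$ at depth $d(q)$ whose reach is at least $d(p)+3\Lambda$. By Lemma~\ref{lem:branch}, $k\ge2$. The group has at most $k\le2(k-1)$ moves. The $k$ nodes lie on different chains, and at most one of these chains contains $p$. So we pay for the group by charging $2\Lambda$ to each of the chains that does not contain $p$.

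A chain $Q$ charged in this way begins at a depth in $(d(p),d(p)+\Lambda]$ and ends at depth at least $d(p)+3\Lambda$. Hence $\Lambda<|Q|/2$. Moreover, $Q$ and $\lambda$ determine $p$: it is the deepest proper ancestor of the first node of $Q$ whose depth is divisible by $\Lambda$. There are then at most $b$ choices of $d(q)$. Summing over the powers $\Lambda$ of $b$, the total charge to $Q$ is at most
\[
\sum_{\Lambda<|Q|/2}2b\Lambda\ \le\ 2b|Q|. \qedhere
\]
\end{proof}

\begin{col}{\bf (Directed graphs).}\label{cor:graph}
There is a deterministic agent that solves every finite search problem with travel at most $15n$ and stack height $\lfloor\log_2D\rfloor+2$, where $D<n$ is the depth. It need not know $n$ or $D$. If out-degrees are at most $\Delta$, it takes $O(\Delta)$ time per step.
\end{col}

\begin{proof}
Run $\SFB_2$ from $s_0$. Let the children of a node be those successors of its state for which no node has yet been created. The tree has at most $n$ nodes. Its downward paths are simple in $G$, so its depth is at most $D$. Theorems~\ref{th:height} and~\ref{th:main} give the bounds. Each backward move is followed by a forward move, so the run ends. It ends at a goal, since the root can be dead only after all reachable states have been visited.
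\end{proof}

If the agent cannot see where an action leads before taking it, we create one child per action and give no children to a node whose state was visited before. The travel is then at most $15(|E|+1)$.

\subsection{Superlinear Travel}\label{sec:lower}

We next show that a smaller stack does not suffice. Fix integers $m\ge2$ and $L\ge1$.

\begin{df}
A \emph{block} of level $0$ is a single state, called a \emph{site}. A block of level $i\ge1$ begins with a directed path of $m^i$ states, called its \emph{stem}. The last state of the stem is the root of a full binary out-tree with $m$ leaves. These leaves are the first states of $m$ disjoint sub-blocks of level $i-1$. In the random problem $P(m,L)$, the state $s_0$ has one edge, which leads to the first state of a block of level $L$. Each site has one outgoing edge. For one uniformly random site it leads to the goal, and for all others it leads to $s_0$. All weights are $1$, and $h=0$.
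\end{df}

Out-degrees are at most two, and the goal is reachable from every state. There are $m^L$ sites, $Lm^L$ stem states, and at most $m^L-2$ other states inside blocks. Hence
\begin{equation}\label{eq:size}
n\le(L+2)m^L,\qquad \text{depth}\le2+\sum_{i=1}^L(m^i+m-2)\le3m^L .
\end{equation}

\begin{theorem}{\bf (Lower bound).}\label{th:lower}
Any agent with stack height $c\le L$ that solves $P(m,L)$ has expected travel at least
\[
\tfrac12(L-c+1)\,m^{L+1}.
\]
This holds even if the agent is randomized, knows everything except the chosen site, and can jump to a saved state without deleting the others.
\end{theorem}

\begin{proof}
Consider the first visit to a site $x$. Let $\{x\}=B_0\subset B_1\subset\dots\subset B_L$ be the blocks that contain it. Call the visit \emph{exposed in $B_i$} if $B_i\setminus B_{i-1}$ contains no saved state at that time. These $L$ sets are disjoint and do not contain $s_0$. So the visit is exposed in at least $L-c+1$ blocks.

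Fix a block $B$ of level $i\ge1$. Suppose that the visits exposed in $B$ occur in exactly $r$ of its sub-blocks. There are then at most $rm^{i-1}$ such visits. Choose one from each of these sub-blocks. Let their times be $\tau_1<\dots<\tau_r$, let the sub-blocks be $W_1,\dots,W_r$, and put $\tau_0=0$ and $W_0=\emptyset$.

At time $\tau_{j-1}$, the current state and every saved state lie in $W_{j-1}$ or outside $B$. The agent's position at time $\tau_j$ is reached from one of these states by a directed walk whose edges were all traversed between $\tau_{j-1}$ and $\tau_j$. The edges that leave $W_{j-1}$ lead only to $s_0$ or to the goal, so this walk enters every state of the stem of $B$. In total, at least $rm^i$ forward moves end in this stem. That is at least $m$ moves for each visit exposed in $B$.

The stems are disjoint, so the travel is at least $(L-c+1)m$ times the number of sites visited. The agent's observations do not depend on the chosen site until it visits that site. It therefore visits at least $m^L/2$ sites in expectation.
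\end{proof}

Let $\rho(c,D)$ be the infimum of the numbers $r$ for which some agent, possibly randomized, with stack height $c$ has expected travel at most $rn$ on every finite problem of depth at most $D$.

\begin{theorem}{\bf (Height against travel).}\label{th:trade}
For $c\ge1$ and $D\ge3$,
\[
\max\left\{\frac{\lfloor(D/3)^{1/c}\rfloor}{2c+4},\ \frac{\lfloor(D/3)^{1/(2c)}\rfloor}{4}\right\}
\ \le\ \rho(c,D)\ \le\ 6c\,\lceil D^{1/c}\rceil .
\]
For $c\ge3$ we also have $\rho(c,D)\le7D^{1/k}+8$, where $k=\lfloor(c-1)/2\rfloor$. Both upper bounds are achieved by deterministic agents that know $D$.
\end{theorem}

\begin{proof}
For the lower bounds, use Theorem~\ref{th:lower} and~\eqref{eq:size} with $L=c$ or $L=2c$ and $m=\lfloor(D/3)^{1/L}\rfloor$. If $m=1$, the bound follows from $\rho\ge1/2$, which a two-state problem shows. For the last bound, run $\SFB_b$ as in Corollary~\ref{cor:graph} with $b=\lfloor D^{1/k}\rfloor+1$. Since $b^k>D$, its stack height is $2k+1\le c$.

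The remaining upper bound is a standard checkpointing argument~\cite{BP06,MP03}. We include it because the exact number of entries matters. Let $b=\lceil D^{1/c}\rceil\ge2$. Simulate the depth-first walk $v_0,v_1,\dots$ on the search tree, which takes at most $2n$ steps along tree edges. Keep the stack $[a_c,\dots,a_1]$, where $a_c$ is always the root and all entries start at the root. At step $i$, consider the indices $1\le j<c$ with $b^j\mid i$ in decreasing order. Reset each such $a_j$ to the ancestor of $v_i$ at distance $\min\{2b^j,d(v_i)\}$. Then walk from $a_1$ to $v_i$.

Each $a_j$ remains an ancestor of $v_i$ within distance $3b^j$, and it is either the root or at distance at least $b^j$. So the new $a_j$ can be reached from $a_{j+1}$ in at most $3b^{j+1}$ moves, and this is done once every $b^j$ steps. The walk to $v_i$ takes at most $3b$ moves. The total is at most $2n\cdot3bc$.
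\end{proof}

\begin{col}{\bf (Bounds in the number of states).}\label{cor:n}
For each fixed stack height $c$, the optimal worst-case travel on problems with at most $n$ states is $\Theta(n^{1+1/c})$, with or without randomization. No agent with stack height $o(\log n)$ has expected travel $O(n)$ on all finite problems.
\end{col}

\begin{proof}
The upper bound follows from Theorem~\ref{th:trade} with $D=n$. For the lower bound, take $L=c$ and $m=\lfloor(n/(c+2))^{1/c}\rfloor$ in Theorem~\ref{th:lower}. For the last claim, fix $m$ and let $L$ grow. By~\eqref{eq:size}, a height of $o(\log n)$ is eventually at most $L/2$. The expected travel is then at least $(L+2)m^{L+1}/4\ge mn/4$, and $m$ was arbitrary.
\end{proof}

The order of the search is essential to Corollary~\ref{cor:graph}. Call an agent \emph{depth-first} if it makes its first visits to states in a depth-first order. It may order successors, place saved states and replay moves as it likes. The following is the known cost of reversing a path~\cite{Griewank92,BP06}, expressed in our model.

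\begin{theorem}{\bf (Depth-first agents).}\label{th:dfs}
For each $\ell\ge1$, a deterministic depth-first agent with stack height $c$ has travel at least $\frac{\ell}{4}\lfloor\log_{2c}\ell\rfloor$ on some problem with $2\ell+4$ states. Thus it needs height $n^{\Omega(1)}$ for linear travel.
\end{theorem}

\begin{proof}
Let $s_0=x_0$ and $h=0$. For $0\le i\le\ell$, the successors of $x_i$ are $x_{i+1}$ and $y_i$. The state $y_0$ leads to the goal, while $y_1,\dots,y_\ell$ and $x_{\ell+1}$ lead to $s_0$. Assign the names so that the agent tries $x_{i+1}$ before $y_i$. The times $\tau_i$ of its first visits to the states $y_i$ then satisfy $\tau_\ell<\dots<\tau_0$.

Put $L=\lfloor\log_{2c}\ell\rfloor$. Cover at least half of $\{1,\dots,\ell\}$ by disjoint intervals of length $(2c)^L$, and split each recursively into $2c$ equal parts. Consider an interval $I$ that is split. Apart from its last part, at least $c$ of its parts $J$ contain no index of a saved spine state at time $\tau_{\max I}$. For each such $J$, the agent must enter every $x_j$ with $j\in J$ during the period $(\tau_{\max I},\tau_{\max J}]$. For a fixed $j$, the periods that arise at different levels are disjoint. Each of the $L$ levels therefore contributes at least $\ell/4$ distinct moves.
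\end{proof}

\subsection{Solution Cost}\label{sec:cost}

Theorem~\ref{th:main} holds for any rule that creates children, so it can be combined with heuristic pruning. As in~\cite{BB09}, the \emph{solution cost} ignores work that was undone. Here it is the weight of the current path when the goal is reached.

Fix an integer quota $T\ge0$. In phase $k=0,1,\dots$ the agent returns to $s_0$ and runs $\SFB_2$ on a new tree, using the threshold
\[
F_k=h(s_0)+T+k(T+1).
\]
Nodes are pairs $(s,g)$, and the root is $(s_0,0)$. A table holds the least value $\bar g(s)$ with which a node for $s$ has been created in any phase, or $\infty$ if there is none. On the first visit to $(s,g)$, each edge $(s,s')$ gives a candidate $(s',g')$ with $g'=g+w(s,s')$. The candidate becomes a child if $g'+h(s')\le F_k$ and one of the following holds:
\begin{enumerate}
\item $g'<\bar g(s')$;
\item $g'=\bar g(s')$, and no node for $s'$ has been created in this phase.
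\end{enumerate}

\begin{theorem}{\bf (Solution cost).}\label{th:cost}
Let $h$ be $\theta$-admissible with $\theta\ge1$. The graph may be infinite. The agent above reaches a goal with solution cost at most $\theta C^*+T$ and has stack height $\lfloor\log_2(\theta C^*+T)\rfloor+2$. If $h$ is also consistent, its travel is at most
\[
15\,N\left(T+1+\frac{C^*-h(s_0)}{T+1}\right),
\]
where $N$ is the number of states $s$ with $\dist(s_0,s)+h(s)\le C^*+T$.
\end{theorem}

\begin{proof}
Write $f(s)=\dist(s_0,s)+h(s)$. The tree of phase $k$ has depth at most $F_k$. It is therefore finite, and the phase ends.

Suppose that phase $k$ ends without a goal, and consider a shortest path from $s_0$ on which $f\le F_k$. We claim that the node $(s,\dist(s_0,s))$ is visited in this phase for each state $s$ of the path. This holds for $s_0$. If it holds for the predecessor of $s$, then that node is a candidate. It is rejected only if the same pair was already created in this phase. All created nodes are visited, so the claim follows.

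On an optimal path to a goal we have $f\le\lfloor\theta C^*\rfloor$. Hence the run ends no later than the first phase with $F_k\ge\lfloor\theta C^*\rfloor$, and all thresholds used are at most $\theta C^*+T$. This bounds the solution cost and, by Theorem~\ref{th:height}, the stack height.

Now let $h$ be consistent. Then we may take $\theta=1$, and $f$ does not decrease along shortest paths from $s_0$. The index of the last phase is at most $K=\lfloor(C^*-h(s_0))/(T+1)\rfloor$. Only the $N$ states in the statement can receive nodes. For such a state $s$, let $k$ be least with $f(s)\le F_k$. Then $f(s)\ge F_k-T$, and $s$ has no nodes before phase $k$. Its nodes in phase $k$ have distinct integer values $g+h(s)$ in $[f(s),F_k]$, so there are at most $T+1$ of them. If that phase ends without a goal, the claim gives $\bar g(s)=\dist(s_0,s)$, and $s$ has at most one node in each later phase. All the trees together have at most $N(T+1+K)$ nodes, and Theorem~\ref{th:main} completes the proof.
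\end{proof}

For $\theta=1$ and $T=0$ the first solution is optimal, as it is for SLA*, and $\lfloor\log_2C^*\rfloor+2$ saved states suffice.

\section{Related Work on Travel and Saved States}\label{sec:related}

Koenig and Simmons~\cite{KS93} proved tight quadratic bounds on the travel of uninformed LRTA*. Sturtevant and Bulitko~\cite{SB16} gave lower bounds on state revisits by learning agents. Sharon, Felner and Sturtevant~\cite{SFS14} reduce such revisits through depth-first iterations, in which the agent retraces its path. When every edge can be traversed in both directions, retracing requires no saved states. Our results concern spaces in which this is not so.

Bulitko and Lee~\cite{BL06} bounded the solution cost of SLA*T, with cycles removed, by $C^*+T$. Bulitko and Bulitko~\cite{BB09} state the bound $3\theta C^*+2T$ for piecewise backtracking. Our algorithm is not an instance of their axioms. It deletes entries from inside the stack, and it does not raise heuristic values when it backtracks. The thresholds and duplicate pruning of Section~\ref{sec:cost} are standard in iterative deepening~\cite{Korf85,RM94}, and better expansion bounds are known when the search is not agent-centered~\cite{IBEX}. The new part of Theorem~\ref{th:cost} is that a logarithmic stack costs only a constant factor in travel.

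The trade of storage for recomputation was studied by Bennett~\cite{Bennett89} and Griewank~\cite{Griewank92}. The work closest to ours is that of Ben-Amram and Petersen~\cite{BP06} and of Matias and Porat~\cite{MP03}. They support backward steps in a one-way list of length $n$ in $O(kn^{1/k})$ time with $k$ stored positions. The former also prove a lower bound. The latter also obtain $O(k)$ time with $O(kn^{1/k})$ positions and extend their method to trees and directed graphs. Barba et al.~\cite{Barba15} compress the stack of a general class of algorithms, with linear running time at space $n^\epsilon$. Schulte~\cite{Schulte99} introduced adaptive recomputation for constraint search and evaluated it experimentally. All of these methods preserve the order of the underlying computation. Theorem~\ref{th:main} avoids the cost of reversal because a search is free to choose its order.

Several ingredients of our proof are borrowed. For $b=2$, the saving rule is the table rule of Gosper's cycle detector~\cite[item 132]{HAKMEM}, and keeping two recent blocks at each scale is used in~\cite{Barba15}. The chains are the standard long-path decomposition~\cite{BF04}. Ordering the subtrees of a \emph{known} tree so as to save storage is classical~\cite{SU70}. We are not aware of an earlier algorithm that traverses an unknown tree, with downward moves and logarithmically many saved states, in a linear number of moves.

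\section{Future Work}

Theorem~\ref{th:trade} is tight up to a constant factor when $c$ is fixed and when $c=\Omega(\log D)$. Between these ranges it determines $\log\rho(c,D)$ only up to a constant factor, and the exact trade-off remains open. We also do not know whether the quadratic memory of Appendix~\ref{sec:memory} can be made linear in the depth. Finally, replay relies on deterministic transitions, and our analysis does not cover stochastic ones.

\section{Conclusions}

In directed state spaces, the ability to return to saved states reduces worst-case travel from quadratic to linear. We have shown that $\Theta(\log n)$ saved states are necessary and sufficient for the whole reduction, while deterministic depth-first backtracking needs polynomially many. The algorithm that achieves this is deterministic and is real-time on graphs of bounded out-degree. With heuristic thresholds it also gives an additive guarantee on solution cost.

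\appendix

\section{Searching Trees without a Large Table}\label{sec:memory}

$\SFB_2$ may keep a record for every node it creates. This is usual in real-time search, but it is undesirable when a very large tree is searched without duplicate detection.

\begin{theorem}{\bf (Memory quadratic in the depth).}
There is a deterministic agent with the following property. On any fixed unknown tree of depth at most $D\ge1$ and out-degree at most $\Delta$, it searches until it reaches a goal or has visited every node. It has stack height $2\lfloor\log_2D\rfloor+4$, uses $O(\Delta D^2)$ words of other memory, and makes at most $46$ forward moves per visited node.
\end{theorem}

\begin{proof}
We define a procedure $\mathrm{Explore}(v)$, which is called when the agent first arrives at $v$. The first call is at $s_0$, and all calls stop if a goal is reached. Each run of $\SFB_2$ below measures depths from its own root, while $d(v)$ denotes depth in the whole tree.

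\emph{Stage 1.} Run $\SFB_2$ with root $v$ until $v$ is dead or $d(v)+1$ nodes have been visited. If $v$ is dead, the call ends.

\emph{Stage 2.} Otherwise, let $H$ be the tree of the nodes created in Stage 1. Return to $v$, delete all entries except $s_0$ and $v$, and start a new run of $\SFB_2$ on $H$. When this run arrives at a node $u$ that was not visited in Stage 1, suspend it and call $\mathrm{Explore}(u)$. If that call reaches its own Stage 2, then after it ends, rebuild the stack of the suspended run by one walk from $s_0$ to $u$. Otherwise just return to $u$. Resume the run, treating $u$ as a leaf.

By induction, a completed call has visited the whole subtree of its root. The stack holds at most $s_0$, the entries of one Stage 2 run, and the non-root entries of one Stage 1 run. Theorem~\ref{th:height} gives the stated height.

The roots of nested calls have increasing depths, so at most $D+1$ calls are active. Each keeps $O(\Delta D)$ records of constant size, which are released when it ends. A record includes the action that leads to its node, so the active calls determine the path from $s_0$ to $u$.

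Let $\nu$ be the number of visited nodes. The sets of nodes visited in Stage 1 of different calls are disjoint. By Theorem~\ref{th:main}, these stages take at most $15\nu$ moves. A node visited by a Stage 2 run either belongs to Stage 1 of the same call or is the root of a call that this run makes. So these runs take at most $30\nu$ moves. A rebuilding walk to $u$ takes $d(u)$ moves, and it occurs only if Stage 1 at $u$ visited $d(u)+1$ nodes. These walks take at most $\nu$ moves in all.
\end{proof}

\end{document}
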